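# Data-Independent Convergence of LQR Value Iteration for Most Discount Factors, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to determine how far the exponential error bounds for Q-value iteration in the discounted linear quadratic regulator problem can be freed from the problem data. At a prescribed discount factor $\gamma$, the rate can be arbitrarily close to one. We prove that only a small set of discount factors can be slow. For every stabilizable and detectable problem with $n$ states, the values of $\log\gamma\le0$ at which the rate exceeds $e^{-\eta}$ have measure at most $4n\eta$. A single-input delay line shows that the constant $4$ is optimal as $n\to\infty$.

We also determine the iteration complexity. Let $0<\delta\le1$, $\kappa\ge2$ and $0<\varepsilon\le1/8$, and let the initial parameter be within a factor $\kappa$ of the optimal one in the semidefinite order. If $\log\gamma$ is uniform on $[-\delta,0]$, then with probability at least $0.99$, relative error $\varepsilon$ is reached in $O((n/\delta)\log(n\kappa/\varepsilon))$ steps, with an absolute constant. Conversely, there are problems that need this order of steps at every $\gamma\in[e^{-\delta},1]$. The upper bound extends to policy iteration with a stabilizing initial gain.

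## I. Introduction

Value iteration for a finite discounted Markov decision process contracts by the discount factor $\gamma$, whatever the transitions and costs may be [2]. For the linear quadratic regulator (LQR), convergence is also classical [3], but the rates depend on the problem. The estimates in [4], [5] compare the optimal cost with the stage cost. Lee [1] allowed a semidefinite state weight and bounded the errors of Q-value iteration (Q-VI) and Q-function policy iteration (Q-PI) from above by
$$\gamma^k(A(F^*)^T)^k(P_0-P^*)A(F^*)^k,$$
where $A(F^*)$ is the optimal closed-loop matrix. Later work gives an exact error formula for the Riccati recursion [6], larger regions of exponential convergence [7], and a certified rule for switching from value to policy iteration [8].

All of these estimates depend on the system and the weights. In particular, despite the factor $\gamma^k$, the rate in [1] is $r_\gamma=\gamma\rho(A(F^*))^2$. It can exceed $\gamma$, because the discounted optimal gain need not be stabilizing [9]. The closed-loop poles can even leave and re-enter the unit disc as $\gamma$ increases [10]. Can one problem then be arbitrarily slow for all discount factors in an interval, or does discounting guarantee some progress?

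We answer this question for stabilizable and detectable problems with $n$ states. Every interval $[\gamma_0,1]$ contains a discount factor with
$$r_\gamma\le\gamma_0^{1/(4n)}.$$
Conversely, for $e^{-1}\le\gamma_0<1$ and $n\ge1000$, we construct a problem with $r_\gamma>\gamma_0^{(1+11n^{-1/3})/(4n)}$ throughout the interval. Thus, in the worst case, discounting is about $4n$ times less effective than for Markov decision processes. We also obtain finite-time matrix inequalities for most discount factors, and iteration lower bounds that match them up to absolute constants in the range stated in the abstract. To our knowledge, neither the data-independent rate nor the lower bounds were known. Each discount factor has its own optimal solution, and errors are always measured against that solution.

The closest idea we know is that a randomly placed line or circle tends to avoid a fixed spectrum, which is used in spectral divide-and-conquer [11]. It does not apply here, because the optimal poles move with $\gamma$. Our main step is an inequality that bounds all the poles by a second difference of one convex function of $\log\gamma$. The other tools are classical: the return difference identity [12], Jensen's formula [13], a concave-envelope form of F. Riesz's rising sun argument, and a Bernstein–Walsh estimate [14].

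**Notation:** $\preceq$: semidefinite order; $\pm X\preceq Y$: $-Y\preceq X\preceq Y$; $\rho(\cdot)$: spectral radius; $\|\cdot\|$: Euclidean or spectral norm; $x_+=\max\{x,0\}$; $|E|$: Lebesgue measure of $E\subset\mathbb R$; $\mathrm i$: imaginary unit; $e_j$: $j$th coordinate vector; $\log$: natural logarithm.

## II. Problem Formulation and Preliminaries

We use the setting of [1]. The system is $x(k+1)=Ax(k)+Bu(k)$, with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. For $\gamma\in(0,1]$, the cost is
$$\sum_{k=0}^\infty\gamma^k\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^T\Lambda\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\qquad \Lambda=\begin{bmatrix}Q&0\\0&R\end{bmatrix}.$$

**Assumption 1.** In all statements, $Q=C^TC$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.

Partition symmetric matrices of order $n+m$ into blocks $P_{11},P_{12},P_{22}$. For $P\succeq0$ with $P_{22}\succ0$, the Bellman operator is
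$$\mathcal T(P)=\Lambda+\gamma[A\ \ B]^T\big(P_{11}-P_{12}P_{22}^{-1}P_{12}^T\big)[A\ \ B].$$
Q-VI is the recursion $P_{k+1}=\mathcal T(P_k)$. For a gain $F$, write
$$A(F)=\begin{bmatrix}I\\F\end{bmatrix}[A\ \ B].$$
Its nonzero eigenvalues are those of $A+BF$.

By standard LQR theory [1], [2], for each $\gamma\in(0,1]$ the operator $\mathcal T$ has a unique fixed point $P^*\succeq0$. Put
$$X^*=P^*_{11}-P^*_{12}(P^*_{22})^{-1}(P^*_{12})^T,\qquad F^*=-(P^*_{22})^{-1}(P^*_{12})^T,\qquad S=\gamma^{1/2}A(F^*).$$
Then $\rho(S)<1$, $P^*=\Lambda+S^TP^*S$, and
$$\Lambda+\gamma[A\ \ B]^TX^*[A\ \ B]=P^*=[I\ \ 0]^TX^*[I\ \ 0]+[-F^*\ \ I]^TP^*_{22}[-F^*\ \ I].\tag{1}$$
The dependence of these matrices on $\gamma$ is suppressed.

Let $t=\log\gamma$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A+BF^*$ in order of decreasing modulus. Define
$$d_j(t)=-\log\big(\gamma|\lambda_j|^2\big)\in(0,\infty],\qquad r_\gamma=\rho(S)^2=e^{-d_1(t)}.$$

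Errors will be measured relative to $P^*$, which makes them independent of coordinates. For $\kappa\ge1$ and $0<\varepsilon\le1$, let $K_\gamma(\kappa,\varepsilon)$ be the least $k\ge0$ such that
$$\pm(\mathcal T^k(P)-P^*)\preceq\varepsilon P^*\quad\text{whenever}\quad\kappa^{-1}P^*\preceq P\preceq\kappa P^*.$$

**Problem 1.** Determine
$$N(n,\delta,\kappa,\varepsilon)=\sup_{(A,B,Q,R)}\ \min_{\gamma\in[e^{-\delta},1]}K_\gamma(\kappa,\varepsilon),$$
where the supremum is over all problems with $n$ states and any number of inputs.

The next lemma reduces the error to the matrix $M_k=(S^T)^kP^*S^k$. Its upper bound is a case of [1, Theorem 1], and its lower bound is closely related to the exact formula in [6]. We include a proof for completeness.

**Lemma 1.** The operator $\mathcal T$ is monotone. For all $c>0$ and $k\ge0$,
$$(1-c^{-1})M_k\preceq\mathcal T^k(cP^*)-P^*\preceq(c-1)M_k.$$

*Proof.* Call $(v_0,\dots,v_k)$ admissible if the first $n$ entries of $v_{i+1}$ equal $\gamma^{1/2}[A\ \ B]v_i$ for each $i<k$. By induction, $v^T\mathcal T^k(P)v$ is the minimum of
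$$\mathcal J_P(v_0,\dots,v_k)=\sum_{i<k}v_i^T\Lambda v_i+v_k^TPv_k$$
over admissible sequences with $v_0=v$. This proves monotonicity. For $P=P^*$, the minimum is $v^TP^*v$, attained at $v_i=S^iv$. Using this sequence for $P=cP^*$ gives the upper bound.

Any competitor has the form $S^iv+w_i$, with $(w_i)$ admissible and $w_0=0$. By optimality, the cross term in $\mathcal J_{P^*}$ vanishes. Write $|w|_*^2=w^TP^*w$. Since $\mathcal J_{P^*}(w_0,\dots,w_k)\ge|w_k|_*^2$, the competitor satisfies
$$\begin{aligned}\mathcal J_{cP^*}-v^TP^*v&\ge|w_k|_*^2+(c-1)|S^kv+w_k|_*^2\\&=c\,\big|w_k+(1-c^{-1})S^kv\big|_*^2+(1-c^{-1})|S^kv|_*^2.\end{aligned}$$
This gives the lower bound. ∎

## III. Value Iteration

In this section, we first bound the optimal poles and then the transient. The starting point is a determinant form of the return difference identity. It describes the poles for all discount factors through a single polynomial vector. Define
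$$Y(z)=z(I-zA)^{-1}B,\qquad V(z)=\begin{bmatrix}Y(z)\\I\end{bmatrix},\qquad q_\gamma(z)=\prod_{j=1}^n(1-\lambda_jz).$$

**Lemma 2.** There is a nonzero vector $p(z)$ of real polynomials of degree at most $n$, independent of $\gamma$, such that
$$p(w)^Tp(z)=\det(I-wA)\det(I-zA)\det\big(V(w)^T\Lambda V(z)\big).\tag{2}$$
Moreover, for $\gamma\in(0,1]$ and complex $w,z$ with $wz=\gamma$,
$$p(w)^Tp(z)=\det(P^*_{22})\,q_\gamma(w)\,q_\gamma(z).\tag{3}$$

*Proof.* For each choice $L=[L_1\ \ L_2]$ of $m$ rows of $\Lambda^{1/2}$, let
$$p_L(z)=\det\begin{bmatrix}I-zA&-zB\\L_1&L_2\end{bmatrix}=\det(I-zA)\det(LV(z)).$$
Only $n$ rows contain $z$, so $\deg p_L\le n$. Let $p$ be the vector of all the $p_L$. The Cauchy–Binet formula gives (2). In particular, $\|p(0)\|^2=\det R>0$.

Multiply (1) by $V(w)^T$ on the left and by $V(z)$ on the right. Since $[A\ \ B]V(z)=Y(z)/z$ and $wz=\gamma$, the two terms containing $X^*$ cancel. Hence
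$$V(w)^T\Lambda V(z)=(I-F^*Y(w))^TP^*_{22}(I-F^*Y(z)).$$
Now take determinants and use
$$\det(I-zA)\det(I-F^*Y(z))=\det(I-z(A+BF^*))=q_\gamma(z).$$
This proves (3) where the inverses exist, and elsewhere by continuity. ∎

For $t\in\mathbb R$, define
$$h(t)=\frac1{2\pi}\int_0^{2\pi}\log\big\|p(e^{t/2+\mathrm i\phi})\big\|^2\,d\phi.$$
The function $\log\|p\|^2$ is subharmonic on $\mathbb C$ and is not identically $-\infty$. The circular means of such a function are finite, nondecreasing, and convex in the logarithm of the radius [13, Section 2.6]. The degree bound gives $h(t)\le nt+O(1)$ as $t\to\infty$. Therefore,
$$h\text{ is convex, and all its slopes lie in }[0,n].\tag{4}$$

The following inequality shows that every slow pole forces the slope of $h$ to increase nearby.

**Theorem 1 (Pole inequality).** For all $t=\log\gamma\le0$ and $s\ge0$,
$$\sum_{j=1}^n\big(s-d_j(t)\big)_+\le h(t+s)+h(t-s)-2h(t).\tag{5}$$

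*Proof.* Take $z=e^{(t+s)/2+\mathrm i\phi}$ and $w=e^{(t-s)/2-\mathrm i\phi}$, so that $wz=\gamma$. By (3) and the Cauchy–Schwarz inequality,
$$\det(P^*_{22})^2\,|q_\gamma(w)|^2\,|q_\gamma(z)|^2\le\|p(w)\|^2\,\|p(z)\|^2.$$
By Jensen's formula, the mean over $\phi$ of $\log|1-\lambda_jz|^2$ is $(s-d_j(t))_+$. The mean of $\log|1-\lambda_jw|^2$ is zero, because $|\lambda_jw|<1$. Taking logarithms and averaging gives
$$2\log\det P^*_{22}+\sum_j(s-d_j(t))_+\le h(t+s)+h(t-s).$$
For $s=0$, we have $p(w)=\overline{p(z)}$, so equality holds. This is the Szegő–Kolmogorov formula $\log\det P^*_{22}=h(t)$. Substituting it proves (5). ∎

A first consequence concerns finitely many discount factors.

**Corollary 1.** Let $0<b<1$, and let $L>n$ be an integer. At least one of the discount factors $\gamma\in\{1,b,\dots,b^{L-1}\}$ satisfies $r_\gamma\le b^{1-n/L}$. In contrast, for any $n$ prescribed discount factors, there are problems with $n$ states whose rates at all of them are arbitrarily close to one.

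*Proof.* Put $s=-\log b$, and sum (5) over $t=0,-s,\dots,-(L-1)s$. The right side telescopes to
$$[h(s)-h(0)]-[h(-(L-1)s)-h(-Ls)],$$
which is at most $ns$ by (4). Hence $s-d_1(t)\le ns/L$ at one of these points.

Given $\gamma_1,\dots,\gamma_n$, take $A=\operatorname{diag}(\gamma_j^{-1/2})$, $B=R=I$ and $Q=\nu I$ with $\nu>0$. At $\gamma=\gamma_j$, the $j$th diagonal entry $x$ of $X^*$ solves $\gamma x^2/(1+\gamma x)=\nu$, and $r_\gamma\ge(1+\gamma x)^{-2}$. This tends to one as $\nu\to0$. ∎

Thus a data-independent bound must exclude some discount factors. The next lemma, proved in Appendix I, determines the set that we exclude.

**Lemma 3.** Let $h$ satisfy (4), and let $\eta>0$. There is an open set $E_\eta\subset\mathbb R$ with $|E_\eta|\le4n\eta$ such that
$$h(t+s)+h(t-s)-2h(t)\le\frac{s^2}{4\eta}\qquad\text{for all }t\notin E_\eta,\ s\ge0.$$

From now on, $E_\eta$ denotes this set. It depends only on $\eta$ and $(A,B,Q,R)$.

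**Theorem 2 (Data-independent rate).** If $t=\log\gamma\le0$ lies outside the set $E_\eta$, whose measure is at most $4n\eta$, then
$$d_1(t)+\dots+d_j(t)\ge j^2\eta,\qquad j=1,\dots,n.\tag{6}$$
In particular, $r_\gamma\le e^{-\eta}$. For each $\delta>0$, some $t\in[-\delta,0]$ lies outside $E_{\delta/(4n)}$.

*Proof.* By Theorem 1 and Lemma 3,
$$js-\sum_{i\le j}d_i(t)\le\frac{s^2}{4\eta}.$$
The choice $s=2j\eta$ gives (6). The last statement holds because an open set of measure at most $\delta$ cannot contain $[-\delta,0]$. ∎

The matrix $S$ may be far from normal, so a bound on its spectral radius leaves the transient to be controlled. The next lemma does this by using all $n$ inequalities in (6). Its proof is in Appendix II.

**Lemma 4.** If (6) holds, then for all $\theta\in(0,1)$ and $k\ge0$,
$$M_k\preceq\frac{4n^2}{(1-\theta)^2}\,e^{-\theta\eta(k-n)}P^*.$$

**Theorem 3 (Upper bound).** Let $\gamma\in(0,1]$ with $\log\gamma\notin E_\eta$, and let $\kappa^{-1}P^*\preceq P\preceq\kappa P^*$ with $\kappa\ge1$. Then, for all $\theta\in(0,1)$ and $k\ge0$,
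$$\pm\big(\mathcal T^k(P)-P^*\big)\preceq\frac{4n^2(\kappa-1)}{(1-\theta)^2}\,e^{-\theta\eta(k-n)}P^*.$$

*Proof.* Monotonicity and Lemma 1, with $c=\kappa^{-1}$ and $c=\kappa$, give $\pm(\mathcal T^k(P)-P^*)\preceq(\kappa-1)M_k$. Now apply Lemma 4. ∎

**Corollary 2.** Let $\delta>0$ and $\beta,\theta\in(0,1)$. If $\log\gamma$ is uniform on $[-\delta,0]$, then with probability at least $1-\beta$,
$$K_\gamma(\kappa,\varepsilon)\le n+\left\lceil\frac{4n}{\theta\beta\delta}\log\frac{4n^2\kappa}{(1-\theta)^2\varepsilon}\right\rceil\tag{7}$$
for all $\kappa\ge1$ and $0<\varepsilon\le1$. At least one $\gamma\in[e^{-\delta},1]$ satisfies (7) with $\beta=1$.

*Proof.* Apply Theorem 3 with $\eta=\beta\delta/(4n)$, for which $|E_\eta|\le\beta\delta$. For $\beta=1$, use the last statement of Theorem 2. ∎

Apart from the initial ratio $\kappa$, the bound (7) involves the problem only through $n$. The Schur complements $P_{11}-P_{12}P_{22}^{-1}P_{12}^T$ of the Q-VI iterates follow the ordinary Riccati recursion. Since the Schur complement is monotone and homogeneous, the same iteration bound holds for that recursion, relative to $X^*$.

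## IV. Policy Iteration

Let $\mathcal F_\gamma=\{F:\rho(\gamma^{1/2}A(F))<1\}$ and $\mathcal L_F(P)=\Lambda+\gamma A(F)^TPA(F)$. Starting from $F_0\in\mathcal F_\gamma$, Q-PI repeats the two steps
$$P_k=\mathcal L_{F_k}(P_k),\qquad F_{k+1}=-P_{k,22}^{-1}P_{k,12}^T.$$
The classical comparison between policy and value iteration (see [1], [15]) transfers Theorem 3 to this algorithm.

**Theorem 4 (Upper bound).** Let $\gamma\in(0,1]$ with $\log\gamma\notin E_\eta$. Let $F_0\in\mathcal F_\gamma$ and $P_0\preceq\kappa P^*$. Then, for all $\theta\in(0,1)$ and $k\ge0$, Q-PI satisfies
$$0\preceq P_k-P^*\preceq\frac{4n^2(\kappa-1)}{(1-\theta)^2}\,e^{-\theta\eta(k-n)}P^*.$$

*Proof.* Completing the square gives $\mathcal L_F(P)\succeq\mathcal T(P)$, with equality for $F=-P_{22}^{-1}P_{12}^T$. Suppose $F_k\in\mathcal F_\gamma$. Then $P_k=\lim_i\mathcal L_{F_k}^i(P^*)\succeq P^*$, and
$$\mathcal L_{F_{k+1}}(P_k)=\mathcal T(P_k)\preceq P_k.\tag{8}$$
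If $\gamma^{1/2}A(F_{k+1})v=\lambda v$ with $|\lambda|\ge1$, then (8) forces $\Lambda v=0$. Thus $v=(x,0)$ with $Cx=0$ and $\gamma^{1/2}Ax=\lambda x$, and detectability gives $v=0$. Hence $F_{k+1}\in\mathcal F_\gamma$.

Applying $\mathcal L_{F_{k+1}}$ repeatedly to (8) gives $P_{k+1}\preceq\mathcal T(P_k)$. By induction, $P^*\preceq P_k\preceq\mathcal T^k(P_0)$, and Theorem 3 applies. ∎

Q-PI is locally quadratically convergent [15], and we do not claim that Theorem 4 is sharp. The iteration lower bounds below concern Q-VI.

## V. Examples

### A. A delay line that is slow throughout an interval

Let $n\ge1000$ and $0<\delta\le1$, and put
$$\alpha=n^{-1/3}\le0.1,\qquad\eta_n=(1+11\alpha)\frac{\delta}{4n},\qquad J=\lceil n^{2/3}\rceil.$$
The system has one input and stores its last $n$ values:
$$Ae_j=e_{j+1}\ \ (j<n),\qquad Ae_n=0,\qquad B=e_1.$$

To define the weights, let $\tau_1<\dots<\tau_{n-1}$ be equally spaced, with $\tau_1=-\delta/2-2\alpha\delta$ and $\tau_{n-1}=2\alpha\delta$. With $\omega=\alpha^2\delta$, set
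$$f(z)=\prod_{l=1}^{n-1}\big(z-e^{\tau_l+\mathrm i\omega}\big)=\sum_{j=1}^nf_jz^{j-1},\qquad C=\begin{bmatrix}\operatorname{Re}f_1&\cdots&\operatorname{Re}f_n\\\operatorname{Im}f_1&\cdots&\operatorname{Im}f_n\end{bmatrix},$$
and $Q=C^TC$. The pair $(A,B)$ is controllable. The pair $(A,C)$ is observable, because $e_n$ spans the only eigenspace of $A$ and $f_n=1$.

The zeros of $f$ are placed so that its argument turns quickly along a whole segment of the positive axis. Let $\Theta(\tau)$ be a continuous argument of $f(e^\tau)$, and let $U=[-\delta/2-\alpha\delta,\ \alpha\delta]$. The following estimate is proved in Appendix III.

**Lemma 5.** There is $\xi\in(0,\pi/2]$ such that $\Theta'(\tau)\ge(\pi/2+\xi)/\eta_n$ for all $\tau\in U$.

Finally, choose
$$R=\tfrac12e^{-\delta}\sin\xi\,\min_{\tau\in U}|f(e^\tau)|^2>0.$$

**Proposition 1.** For this problem and every $\gamma\in[e^{-\delta},1]$, the matrix $\gamma^{1/2}(A+BF^*)$ has distinct positive eigenvalues $e^{-s_j/2}$, $j=1,\dots,J$, with
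$$0<s_j<(2j-1)\eta_n.$$

*Proof.* Fix $t=\log\gamma\in[-\delta,0]$. For $0\le s\le2\alpha\delta$, put $z=e^{(t+s)/2}$ and $w=e^{(t-s)/2}$. Both $(t\pm s)/2$ lie in $U$.

Here $\det(I-zA)=1$ and $Y(z)=(z,\dots,z^n)^T$, so $CY(z)=z(\operatorname{Re}f(z),\operatorname{Im}f(z))^T$. Equations (2) and (3) give
$$P^*_{22}\,q_\gamma(w)\,q_\gamma(z)=R+\gamma|f(z)|\,|f(w)|\cos\psi(s),\tag{9}$$
where
$$\psi(s)=\Theta\Big(\frac{t+s}2\Big)-\Theta\Big(\frac{t-s}2\Big).$$

By Lemma 5, $\psi$ is increasing and $\psi(s)\ge(\pi/2+\xi)s/\eta_n$. Moreover,
$$(2J-1)\eta_n\le3n^{2/3}\cdot\frac{2.1\,\delta}{4n}<2\alpha\delta.$$
Hence there are points $0=\bar s_0<\bar s_1<\dots<\bar s_J$ such that, for $j\ge1$,
$$\bar s_j\le(2j-1)\eta_n,\qquad\psi(\bar s_j)=\big(j-\tfrac12\big)\pi+\xi.$$

At these points, $\cos\psi(\bar s_j)=(-1)^j\sin\xi$. By the choice of $R$, the right side of (9) has sign $(-1)^j$ at $\bar s_j$. This also holds for $j=0$. It therefore vanishes at some $s_j\in(\bar s_{j-1},\bar s_j)$.

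The factor $q_\gamma(w)$ is nonzero, because $w\le\gamma^{1/2}$. Thus $q_\gamma(z)=0$ at $s=s_j$, which means that $e^{-(t+s_j)/2}$ is an eigenvalue of $A+BF^*$. ∎

For every $j\le J$, inequality (6) with $\eta=\eta_n$ therefore fails on an interval of length $4n\eta_n/(1+11\alpha)$. So the constant $4$ in Theorem 2 is asymptotically optimal for each of these inequalities.

A positive definite state weight does not improve the constant. Replacing $Q$ by $Q+\nu I$, with $0<n\nu<R$, adds at most $n\nu$ to the right side of (9) and preserves the signs used above.

The same problem forces many iterations, even from the cone $\{P\succeq P^*\}$ on which [1] establishes exponential convergence.

**Theorem 5 (Lower bound).** Consider the delay line with $Q=C^TC$, where $n\ge1000$ and $0<\delta\le1$. Let $\gamma\in[e^{-\delta},1]$ and $0<\varepsilon\le1/8$. If $\mathcal T^k(2P^*)\preceq(1+\varepsilon)P^*$, then
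$$k\ge\frac{4n}{(1+11n^{-1/3})\,\delta}\,\max\Big\{\log\frac1{2\varepsilon},\ \frac{\log n}{9}\Big\}.$$

*Proof.* Observability gives $X^*\succ0$. Put
$$Z=\gamma^{1/2}(X^*)^{1/2}(A+BF^*)(X^*)^{-1/2}.$$
Lemma 1 with $c=2$ gives $M_k\preceq2\varepsilon P^*$. Evaluating this on vectors $(x,F^*x)$ yields $\|Z^k\|^2\le2\varepsilon$. By Proposition 1, $e^{-k\eta_n}\le2\varepsilon$, which is the first bound.

For the second bound, the Riccati equation gives
$$I-Z^TZ=(X^*)^{-1/2}\big(Q+(F^*)^TRF^*\big)(X^*)^{-1/2}.$$
This matrix is positive semidefinite and has rank at most three. From $\|Z\|\le1$ and $\|Z^k\|\le1/2$, we get $\sum_{i\ge0}\|Z^i\|\le2k$. Hence $H=(I+Z)(I-Z)^{-1}$ satisfies $\|H\|\le4k$. Its symmetric part,
$$\tfrac12(H+H^T)=(I-Z^T)^{-1}(I-Z^TZ)(I-Z)^{-1},$$
also has rank at most three. Therefore $\operatorname{tr}H\le12k$.

On the other hand, $\operatorname{tr}H$ is the sum of $(1+\sigma)/(1-\sigma)$ over the eigenvalues $\sigma$ of $Z$. Every term has positive real part. Keeping only the eigenvalues from Proposition 1,
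$$12k\ge\sum_{j=1}^J\coth\frac{s_j}4\ge\frac4{\eta_n}\sum_{j=1}^J\frac1{2j-1}\ge\frac{2\log J}{\eta_n}\ge\frac{4\log n}{3\eta_n}.$$
This is the second bound. ∎

### B. Dependence on the initial parameter

**Proposition 2.** For all $n\ge1$, $\delta>0$ and $\kappa>1$, there is a problem with $n$ states such that
$$K_\gamma(\kappa,\varepsilon)\ge\frac n{3\delta}\log\frac{\kappa-1}\varepsilon\qquad\text{for all }\gamma\in[e^{-\delta},1],\ 0<\varepsilon\le1.$$

*Proof.* Put $s=\delta/n$. Take $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_j^2=e^{(j-2)s}$, together with $B=R=I$ and $Q=\nu I$. Choose $\nu>0$ so small that
$$\Big(1+\frac{\kappa\nu}{1-e^{-s}}\Big)^2\le e^s.$$
For each $\gamma\in[e^{-\delta},1]$, some $j$ satisfies $e^{-2s}\le\gamma a_j^2\le e^{-s}$.

Start Q-VI at $\kappa P^*$. The Schur complements of the iterates are diagonal, and their $j$th entries satisfy
$$x_{k+1}=\nu+\frac{\gamma a_j^2x_k}{1+\gamma x_k},\qquad x_0=\kappa x^*,$$
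where the fixed point obeys $0<x^*\le\nu/(1-e^{-s})$. Subtracting the fixed point equation gives
$$x_{k+1}-x^*=\frac{\gamma a_j^2\,(x_k-x^*)}{(1+\gamma x_k)(1+\gamma x^*)}.$$
Thus $x^*\le x_k\le\kappa x^*$ for all $k$, so the denominator is at most $e^s$. It follows that $x_k-x^*\ge e^{-3sk}(\kappa-1)x^*$. At $k=K_\gamma(\kappa,\varepsilon)$ we have $x_k-x^*\le\varepsilon x^*$, which proves the claim. ∎

Together with Section III, the two examples solve Problem 1 up to absolute constants.

**Theorem 6 (Iteration complexity).** For all $n\ge1$, $0<\delta\le1$, $\kappa\ge2$ and $0<\varepsilon\le1/8$,
$$\frac1{14}\,\frac n\delta\log\frac{n\kappa}\varepsilon\ \le\ N(n,\delta,\kappa,\varepsilon)\ \le\ 17\,\frac n\delta\log\frac{n\kappa}\varepsilon.$$
If also $n\ge1000$, then
$$\exp\Big(-(1+11n^{-1/3})\frac\delta{4n}\Big)\le\sup_{(A,B,Q,R)}\ \inf_{\gamma\in[e^{-\delta},1]}r_\gamma\le\exp\Big(-\frac\delta{4n}\Big).$$

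*Proof.* The second statement follows from Theorem 2 and Proposition 1.

For the first, put $D=\log(n\kappa/\varepsilon)$, and note that $\kappa/\varepsilon\ge16$. Corollary 2, with $\beta=1$ and $\theta=1/2$, gives
$$N\le n+1+\frac{8n}\delta\log\frac{16n^2\kappa}\varepsilon\le2n+\frac{16nD}\delta\le\frac{17nD}\delta.$$

Since $(\kappa-1)/\varepsilon\ge\kappa/(2\varepsilon)\ge(\kappa/\varepsilon)^{3/4}$, Proposition 2 gives
$$4N\ge\frac n\delta\log\frac\kappa\varepsilon.$$
If $n<1000$, then $\log n\le2.5\log16$, so $D\le3.5\log(\kappa/\varepsilon)$ and $14N\ge nD/\delta$. If $n\ge1000$, Theorem 5 gives $5N\ge(n/\delta)\log n$. Adding the two lower bounds then gives $9N\ge nD/\delta$. ∎

## Conclusion

We have determined how far the exponential bounds of [1] for Q-VI can be made independent of the system and the weights. No such rate exists at a prescribed discount factor. Under stabilizability and detectability, however, the rate is at most $e^{-\eta}$ outside a set of values of $\log\gamma$ of measure $4n\eta$, and the constant $4$ is asymptotically optimal. In the range of Theorem 6, the worst-case iteration count has order $(n/\delta)\log(n\kappa/\varepsilon)$, even with the best discount factor in $[e^{-\delta},1]$. A random discount factor attains this order with any fixed probability below one. The optimal constants in front of $\log n$ and $\log\kappa$ remain open.

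## References

[1] D. Lee, "Convergence of dynamic programming on the semidefinite cone," arXiv:2106.09391, 2021.

[2] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vols. I and II. Athena Scientific.

[3] P. E. Caines and D. Q. Mayne, "On the discrete time matrix Riccati equation of optimal control," *Int. J. Control*, vol. 12, no. 5, pp. 785–794, 1970.

[4] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[5] W. Zhang, J. Hu, and A. Abate, "On the value functions of the discrete-time switched LQR problem," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2669–2674, 2009.

[6] P. Del Moral and E. Horton, "A note on Riccati matrix difference equations," arXiv:2107.12918, 2021.

[7] B. Song, C. Wu, and A. Iannelli, "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548, 2024.

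[8] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[9] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, no. 6, pp. 2736–2749, 2017.

[10] J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan, and D. Nešić, "Discounted LQR: Stabilizing (near-)optimal state-feedback laws," arXiv:2508.19599, 2025.

[11] G. Ballard, J. Demmel, and I. Dumitriu, "Minimizing communication for eigenproblems and the singular value decomposition," arXiv:1011.3077, 2010.

[12] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice-Hall, 1990.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

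[15] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, pp. 382–384, 1971.

## Appendix I: Proof of Lemma 3

Put $g(t)=h(t)-t^2/(8\eta)$, and let $\hat g$ be its least concave majorant. Since $h$ is Lipschitz, $g$ has affine majorants of every slope. Hence $\hat g$ is finite and continuous, and $\hat g(t)/|t|\to-\infty$ as $|t|\to\infty$. Define the open set
$$E_\eta=\{t:\hat g(t)>g(t)\}.$$
For $t\notin E_\eta$,
$$g(t+s)+g(t-s)\le\hat g(t+s)+\hat g(t-s)\le2\hat g(t)=2g(t).$$
This is the required inequality for $h$.

On each component of $E_\eta$, the least concave majorant is affine. By the decay of $\hat g$, each component is therefore a bounded interval $(a,b)$, and $g=\hat g$ at its endpoints. On this interval, $g$ lies below its chord, so its one-sided derivatives satisfy $g'_+(a)\le g'_-(b)$. Equivalently,
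$$\frac{b-a}{4\eta}\le h'_-(b)-h'_+(a).$$
The components are disjoint, so by (4) the right sides sum to at most $n$. Hence $|E_\eta|\le4n\eta$. ∎

## Appendix II: Proof of Lemma 4

Put $a=\theta\eta<d_1$, $\varrho=e^{a/2}$ and $\sigma_j=\gamma^{1/2}\lambda_j$. Then $|\sigma_j|=e^{-d_j/2}$ and $\varrho|\sigma_j|<1$. Fix $v\in\mathbb R^{n+m}$, and let $y_i=\Lambda^{1/2}S^iv$. Since $P^*=\sum_{i\ge0}(S^T)^i\Lambda S^i$,
$$v^TM_kv=\sum_{i\ge k}\|y_i\|^2.$$

The generating function of this sequence is
$$y(z)=\sum_{i\ge0}y_iz^i=\Lambda^{1/2}v+z\gamma^{1/2}\Lambda^{1/2}\begin{bmatrix}I\\F^*\end{bmatrix}\big(I-z\gamma^{1/2}(A+BF^*)\big)^{-1}[A\ \ B]v.$$
It is a polynomial vector of degree at most $n$ divided by $\prod_j(1-\sigma_jz)$. Define the Blaschke product
$$b(z)=\prod_{j=1}^n\frac{z-\bar\sigma_j}{1-\sigma_jz}.$$
Then $y/b$ is analytic on $|z|\ge1$, including infinity. It has an expansion in nonpositive powers of $z$, so its mean square on $|z|=\varrho$ is at most its mean square on $|z|=1$. Since $|b|=1$ on the unit circle, Parseval's identity gives
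$$\varrho^{2k}\,v^TM_kv\le\sum_{i\ge0}\varrho^{2i}\|y_i\|^2\le\max_{|z|=\varrho}|b(z)|^2\;v^TP^*v.\tag{10}$$

The identity $|z-\bar\sigma|^2-|1-\sigma z|^2=(|z|^2-1)(1-|\sigma|^2)$ shows that each factor of $b$ is largest on $|z|=\varrho$ where its denominator is smallest. Its maximum modulus is therefore
$$\frac{\varrho-|\sigma_j|}{1-\varrho|\sigma_j|}=\varrho\,\frac{1-e^{-(d_j+a)/2}}{1-e^{-(d_j-a)/2}}\le\varrho\,\frac{d_j+a}{d_j-a},$$
because $(1-e^{-x})/x$ decreases for $x>0$. The last quotient is read as one if $d_j=\infty$. With $G(d)=\log\frac{d+a}{d-a}$, inequality (10) becomes
$$M_k\preceq e^{-a(k-n)}\exp\Big(2\sum_{j=1}^nG(d_j)\Big)P^*.\tag{11}$$

It remains to bound the sum, which we do by the usual majorization argument. The function $G$ is positive, decreasing and convex on $(a,\infty)$. Let $d_1,\dots,d_{n'}$ be the finite exponents, and put $c_j=(2j-1)\eta$. By (6), all partial sums of $d_j-c_j$ are nonnegative. The numbers $-G'(d_j)$ are nonnegative and nonincreasing. Convexity and summation by parts give
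$$\sum_{j\le n'}\big(G(d_j)-G(c_j)\big)\le\sum_{j\le n'}G'(d_j)(d_j-c_j)\le0.$$
Consequently,
$$\exp\Big(\sum_{j=1}^nG(d_j)\Big)\le\prod_{j=1}^n\frac{2j-1+\theta}{2j-1-\theta}\le\frac2{1-\theta}\prod_{j=2}^n\frac{2j}{2j-2}=\frac{2n}{1-\theta}.$$
Substitution into (11) proves the lemma. ∎

## Appendix III: Proof of Lemma 5

The spacing of the points $\tau_l$ is
$$\ell=\frac{(1+8\alpha)\delta}{2(n-2)}\le\frac\delta n=\alpha^3\delta.$$
Differentiating the argument of each factor of $f$ gives
$$\Theta'(\tau)=\sum_{l=1}^{n-1}\chi(\tau-\tau_l),\qquad\chi(x)=\frac{\sin\omega}{2(\cosh x-\cos\omega)}.$$
The function $\chi$ is positive, even, and decreasing in $|x|$. It satisfies
$$\int_{\mathbb R}\chi(x)\,dx=\pi-\omega,\qquad\chi(x)\le\frac\omega{x^2},\qquad\chi(0)=\frac12\cot\frac\omega2\le\frac1\omega.$$
The integral is the total change of the argument of $e^x-e^{\mathrm i\omega}$, which runs from $\omega-\pi$ to $0$.

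Fix $\tau\in U$, and consider $x\mapsto\chi(\tau-x)$ on the cells $[\tau_l,\tau_{l+1}]$. On one cell containing $\tau$, bound its integral by $\ell\chi(0)$. On every other cell, bound its integral by $\ell$ times its value at the endpoint nearer to $\tau$. These endpoints are distinct. The grid extends at least $\alpha\delta$ on both sides of $\tau$, so
$$\ell\,\Theta'(\tau)\ge\int_{-\alpha\delta}^{\alpha\delta}\chi(x)\,dx-\ell\chi(0)\ge\pi-\omega-\frac{2\omega}{\alpha\delta}-\frac\ell\omega.$$
With $\omega=\alpha^2\delta$, the three subtracted terms are at most $0.1\alpha$, $2\alpha$ and $\alpha$. Hence $\ell\,\Theta'(\tau)\ge\pi(1-\alpha)$, and
$$\eta_n\Theta'(\tau)\ge\frac\pi2\cdot\frac{(1-\alpha)(1+11\alpha)(1-2\alpha^3)}{1+8\alpha}.$$
For $0<\alpha\le0.1$, the numerator is at least $(1+8.9\alpha)(1-2\alpha^3)\ge1+8.8\alpha$. The right side is therefore at least $\pi/2+\alpha/2$, and the lemma holds with $\xi=\alpha/2$. ∎
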